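# Stacked Additive Updates of Conditional Embeddings and the Depth of Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Huang, Smola and Fukumizu (2009) replaced the Bayes recursion for an embedded belief by an additive update. We determine how many such updates must be stacked, with arbitrary feature maps and forget gates, to recover the Bayes filter. For horizon $T$ and layers of size $W$, put $\Lambda=1+\log T/\log W$. The answer is $\Theta(1)$ when the transition model has two mixture components, $\Theta(\log\Lambda)$ when it has three or four, and $\Theta(\Lambda)$ when it has five or more. The upper bounds rest on a structure theorem for products of positive matrices. It shows that, for any fixed number of components, tracking permutations is the only part of filtering that needs more than $O(\log\Lambda)$ updates. The lower bounds use no complexity assumption.

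## 1. Introduction

Song et al. (2009) keep the belief state of a dynamical system as a point in a reproducing kernel Hilbert space. The exact recursion, which first predicts and then conditions, is expensive there. They therefore use

$$\mu^{t}=\mathcal T_1\mu^{t-1}+\mathcal T_2\psi(o^{t}),\tag{1}$$

in which the two steps are carried out side by side and their results are added. They do not quantify what this loses. With forget gates added, and stacked in layers, the same update has since become a standard component of sequence models (Gu & Dao, 2023).

A single update (1) is not exact in general, but its output can be passed through a feature map into a second one, and so on. We ask how many stages it takes to get Bayes' rule back. The question matters when the system remembers for a long time, so that storing the relevant observations is too costly. The answer depends on the number $k$ of hidden states or, more generally, of mixture components:

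| $k$ | depth at size $W$ | depth at polylogarithmic size |
|---|---|---|
| $2$ | $\Theta(1)$ | $\Theta(1)$ |
| $3,4$ | $\Theta(\log\Lambda)$ | $\Theta(\log\log T)$ |
| $\ge5$ | $\Theta(\Lambda)$ | $\Theta(\log T/\log\log T)$ |

Our contributions are the following.

1. We show that a long product of positive matrices either loses rank or follows a few disjoint tracks, whose total interaction is bounded independently of its length.
2. We deduce that every filter with fixed $k$ decomposes into $O(\log\Lambda)$ additive layers and, for $k\ge5$, at most $k-4$ layers that multiply permutations. Identity management, one of the examples of Song et al., is thus the only obstruction to small depth.
3. We prove matching lower bounds. The middle row of the table involves no permutations and comes from the accumulation of weak evidence. In the last row, shallower stacks do no better than guessing, even on typical data.

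## 2. Embedded Beliefs and Additive Updates

**Setting.** Consider a hidden Markov model with states $s^t$ in any domain and observations $o^t$. Suppose that its transition model is a mixture of $k$ fixed distributions, $P(s^{t+1}\in\cdot\mid s^t)=\sum_jw_j(s^t)Q_j$. Every model with $k$ states has this form. Let $s^1\sim\sum_j\pi^0(j)Q_j$ and $\pi^t(j)=\mathbb E[w_j(s^t)\mid o^1,\dots,o^t]$.

The predictive embedding is $\sum_j\pi^t(j)\mu_{Q_j}$, and the belief at time $t$ is determined by $\pi^{t-1}$ and $o^t$. Filtering therefore amounts to maintaining the row vector

$$\pi^t\propto\pi^0A_{o^1}\cdots A_{o^t},\qquad A_o(i,j)=\int P(o\mid s)\,w_j(s)\,Q_i(ds).\tag{2}$$

Conversely, every finite family of nonnegative matrices with a stochastic sum occurs in (2). Take pairs $(j,o)$ as states, put $Q_i(j,o)=A_o(i,j)$, observe $o$, and let $j$ select the next component. Under the delta kernel, the embedded belief is then $\pi^t$ itself. We specify models by their matrices from now on.

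**Definition 1** *A positive matrix or vector is* $T$-flat *if the ratio of any two entries is at most $T$. A model is* $T$-regular *if every $A_o$ is $T$-flat.*

Regularity is a mild condition over $T$ steps, and Section 5 removes it for observations drawn from the model. Any finite family of $T$-flat matrices belongs, up to a scalar, to a regular model. Shrink the matrices until their sum has row sums at most $1/2$, and complete that sum by one more matrix with constant rows.

**Definition 2** *A* stack *of depth $D\ge1$ and size $W$ has layers $z^t_1,\dots,z^t_D\in\mathbb C^W$, initially zero, with*

$$z^t_\ell=\Gamma^t_\ell\,\mathcal T_\ell\,z^{t-1}_\ell+\psi^t_\ell .$$

*The matrix $\mathcal T_\ell$ is fixed, and $\|\mathcal T_\ell^n\|\le2^W$ for $n\le T$. The gate $\Gamma^t_\ell$ is diagonal, has entries of modulus at most one, and commutes with $\mathcal T_\ell$. The gate and the input $\psi^t_\ell$ are functions of $(o^t,z^t_1,\dots,z^t_{\ell-1})$. The output $\hat\pi^t$ is a probability vector that is a function of $(z^t_1,\dots,z^t_D)$. In the maximum norm, all these functions are bounded by $2^W$ and are $2^W$-Lipschitz in the $z$'s.*

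Update (1) is the case $D=1$, $\Gamma=I$. The bounds $2^W$ only rule out storing unlimited information in one number. Apart from them, the feature maps are arbitrary.

Fix $k$ and $\varepsilon\in(0,1/5]$. A stack *tracks* a model if $\|\hat\pi^t-\pi^t\|_1\le\varepsilon$ for all observation sequences and all $1\le t\le T$. Let $D_k(T,W)$ be the least depth at which every $T$-regular model with $k$ components is tracked by some stack of size $W$.

**Theorem 3** *For large $T$ and all integers $W$ with $\log_2^4T\le W\le T$,*

$$D_2=\Theta(1),\qquad D_3,\ D_4=\Theta(\log\Lambda),\qquad D_k=\Theta(\Lambda)\quad(k\ge5).$$

The upper bounds are Theorem 10, and the lower bounds are Theorems 12 and 13. Implied constants may depend on $k$ and $\varepsilon$.

**Blocks.** A *block* is an interval of time steps, identified with the product of its matrices. In a regular model every block is $T^2$-flat. A matrix is *normalized* if its largest entry is one. For positive matrices we use the distance

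$$d(A,B)=\min_{\lambda>0}\max_{i,j}\big|\ln\big(\lambda A(i,j)/B(i,j)\big)\big|,$$

which satisfies $d(AA',BB')\le d(A,B)+d(A',B')$. A *monomial* matrix is a permutation matrix times a positive diagonal matrix. We write $B[I,J]$ for a submatrix.

## 3. Products of Positive Matrices

Fix $2\le r\le k$. We first measure how well a block keeps $r$ hypotheses apart.

**Definition 4** *For a positive matrix $B$ and a positive row vector $x$, let $p_j(i)=x_iB(i,j)/(xB)_j$. Given a set $J$ of $r$ columns, draw one index from each distribution $p_j$, $j\in J$, independently. Let $\kappa_r(B)$ be the largest probability that the draws are distinct, over all such $J$ and all $T$-flat $x$.*

Directly from the definition, $|\ln\kappa_r(A)-\ln\kappa_r(B)|\le2r\,d(A,B)$. Blocks with $\kappa_r<1$ destroy rank at a geometric rate.

**Theorem 5** *Suppose that a block of a regular model contains $N$ disjoint sub-blocks with $\kappa_r\le1-c/2$. Then the $r\times r$ minors of its normalized matrix are at most $k^r(1-c/2)^N$ in absolute value.*

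**Proof** Write the normalized matrix as $B=F_1\cdots F_p$, where the factors are blocks and include the $N$ given ones. Put $x_0=(1,\dots,1)$ and $x_i=x_{i-1}F_i$. These vectors are $T$-flat. The matrices $\Pi_i=\operatorname{diag}(x_{i-1})F_i\operatorname{diag}(x_i)^{-1}$ are column stochastic, and

$$\sum_I|\det\Pi_i[I,J]|\le\sum_I\operatorname{per}\Pi_i[I,J]\le\kappa_r(F_i),$$

because the sum of permanents is the probability in Definition 4. By the Cauchy–Binet formula, the maximum over $J$ of the left side is submultiplicative. Finally, $\Pi_1\cdots\Pi_p=B\operatorname{diag}(x_p)^{-1}$, and the entries of $x_p$ are at most $k$. ■

**Blocks that keep their rank.** Suppose instead that $\kappa_r(B)\ge1-3c$ with $c$ small, as witnessed by $x$ and $J=\{j_1,\dots,j_r\}$. Let $i_a$ be a mode of $p_{j_a}$, so that $p_{j_a}(i_a)\ge1/k$. A collision has probability at most $3c$, so $p_{j_b}(i_a)\le3kc$ for $b\ne a$. In particular the $i_a$ are distinct.

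Let $\alpha$ have rows $x_{i_a}\mathbf e_{i_a}^\top$, and let $\beta$ have columns $\mathbf e_{j_b}/(x_{i_b}B(i_b,j_b))$. With $\eta=3k^2c$,

$$Z=\alpha B\beta\ \text{ has unit diagonal and off-diagonal entries in }[0,\eta].\tag{3}$$

The next theorem is our main tool. It finds $r$ tracks inside such a product by looking only at neighboring factors. Its constants do not depend on the number of factors.

**Theorem 6** *Let $B=B_1\cdots B_n$, where $n\ge2$ and the $B_v$ are positive $k\times k$ matrices of rank at most $r$. Assume (3) for nonnegative $\alpha,\beta$ and a sufficiently small $\eta$. Put $\alpha_v=\alpha B_1\cdots B_v$ and $\beta_v=B_{v+1}\cdots B_n\beta$. For $1\le v<n$, let the $r$-element set $K_v$ maximize, up to a factor of two,*

$$\max_I|\det B_v[I,K]|\cdot\max_J|\det B_{v+1}[K,J]|,\tag{4}$$

*and put $Y_v=\alpha_v[:,K_v]$. Then:*

*(a) $|\det(Y_v\,\beta_v[K_v,:])|\ge2^{-k-2}$.*

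*(b) $Y_v=U_vM_v$, where $M_v$ is monomial, its nonzero entries are the column sums of $Y_v$, and*

$$\|U_v-I\|=O(\eta),\qquad\sum_{v=1}^{n-2}\|U_{v+1}-U_v\|=O(\eta).$$

**Proof** For $u<v$, factor $B_{u+1}\cdots B_v$ into a $k\times r$ and an $r\times k$ matrix. Since $Z=\alpha_uB_{u+1}\cdots B_v\beta_v$ is invertible, this gives

$$B_{u+1}\cdots B_v=\beta_uZ^{-1}\alpha_v.\tag{5}$$

As a function of $K$, the score (4) is therefore proportional to $|\det(\alpha_v[:,K]\beta_v[K,:])|$. By Cauchy–Binet these determinants sum to $\det Z\ge1/2$. There are at most $2^k$ of them, which proves (a).

*Finding the tracks.* Entrywise, $0\le Y_v\beta_v[K_v,:]\le Z$. By (a), each diagonal entry of the middle matrix is at least $2^{-k-3}$. For each $a\le r$ there is thus an index $q_a=q_a(v)\in K_v$ with

$$\alpha_v(a,q_a)\beta_v(q_a,a)\ge c_0:=2^{-k-3}/k.$$

For $b\ne a$ we have $\alpha_v(b,q_a)\beta_v(q_a,a)\le Z(b,a)\le\eta$.

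Let $y_v(q)$ be column $q$ of $\alpha_v$, divided by its sum $s_v(q)$. The last two inequalities give $y_v(q_a)=\mathbf e_a+O(\eta)$. Hence the $q_a$ are distinct and exhaust $K_v$. Let $U_v$ have columns $y_v(q_1),\dots,y_v(q_r)$. It remains to bound the variation of $U_v$.

*Bounding the variation.* Fix $a$. Let $f(y)$ be either $y_a$ or $y_a-y_b$ for some $b\ne a$, and put $F_v=\max_qf(y_v(q))$. Then $1-O(\eta)\le F_v\le1$, and every maximizing vector equals $\mathbf e_a+O(\eta)$.

Let $v\le n-2$, and let $q'$ attain $F_{v+1}$. Since $\alpha_{v+1}=\alpha_vB_{v+1}$, the vector $y_{v+1}(q')$ is a convex combination of the vectors $y_v(q)$. By (5), the weight of $y_v(q)$ is

$$\frac{s_v(q)B_{v+1}(q,q')}{s_{v+1}(q')}=s_v(q)\,\beta_v[q,:]\;Z^{-1}y_{v+1}(q').$$

The entries of $s_v(q_a)\beta_v[q_a,:]$ are bounded by the column sums of $Z$, and its $a$th entry is at least $c_0$. Moreover $Z^{-1}y_{v+1}(q')=\mathbf e_a+O(\eta)$. So the weight of $y_v(q_a)$ is at least $c_0/2$. With $g_v=F_v-f(y_v(q_a))\ge0$, we obtain

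$$F_{v+1}\le F_v-\tfrac12c_0\,g_v .$$

Thus $F_v$ is nonincreasing, with total decrease $O(\eta)$. Since also $g_{n-1}=O(\eta)$, we get $\sum_vg_v=O(\eta)$. It follows that $f(y_v(q_a(v)))=F_v-g_v$ has total variation $O(\eta)$. The functionals $f$ span all linear functionals, which proves (b). ■

## 4. Operations on Additive Stacks

Our constructions take $\mathcal T_\ell=I$ and gates in $\{0,1\}$. Each coordinate, or *register*, holds an integer of $O(\log T)$ bits that encodes a fixed-point number. Inputs out of range are clipped.

A function of such registers with values of size $T^{O(1)}$ is $T^{O(1)}$-Lipschitz. It extends coordinatewise to the whole space, and we project the extension onto $[0,1]$ for gates and onto the simplex for the output. Any such function of the lower layers is therefore allowed by Definition 2.

**Sums and buffers.** A *stream* is a sequence of items, at most one per time step, whose values and arrival times are functions of the current observation and the layers built so far. One layer can sum the items since a reset, or hold the latest item. Given a counter, one more layer can buffer the latest $N$ items, by writing item $v$ to slot $v\bmod N$.

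In constant depth we can therefore *group* a stream of matrices. This means emitting the product of each $N$ consecutive items, while keeping available the product of the items not yet emitted.

**Monomial products.** In a semidirect product $V\rtimes G$ with $V$ abelian, the product of $(x_1,g_1),\dots,(x_v,g_v)$ has first component $\sum_u(g_1\cdots g_{u-1})\cdot x_u$. Running products in $V\rtimes G$ thus cost one more layer than those in $G$.

In logarithmic coordinates, the $r\times r$ monomial matrices form $\mathbb R^r\rtimes S_r$. Also $S_4=\mathbb Z_2^2\rtimes(\mathbb Z_3\rtimes\mathbb Z_2)$. So monomial products take constant depth when $r\le4$.

For $r\ge5$ they take constant depth given one *permutation layer*, a nonadditive layer that keeps the running product of a stream of permutations. The product since any reset is recovered by holding the value at that reset.

**Products near the identity.** The following is a discrete form of the expansion of Fer (1958).

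**Theorem 7** *Let a stream of matrices satisfy $\sum_v\|E_v\|\le\eta\le1/4$ in some operator norm, which the stack need not know. In exact arithmetic, $j$ layers compute $(I+\Xi)\prod_v(I+E_v)$ for some $\Xi$ with $\|\Xi\|\le(2\eta)^{2^j}$.*

**Proof** One layer computes $S_v=I+\sum_{u\le v}E_u$. Put $E'_v=(S_{v-1}-I)E_vS_v^{-1}$. Then $S_{v-1}(I+E_v)=(I+E_v')S_v$, so

$$\prod_{u\le v}(I+E_u)=\Big[\prod_{u\le v}(I+E'_u)\Big]S_v,\qquad\sum_v\|E'_v\|\le2\eta^2 .$$

Repeat with $E'$ in place of $E$. After $j$ rounds the norms sum to at most $\frac12(2\eta)^{2^j}$. Dropping the remaining bracket amounts to multiplying on the left by its inverse, which is $I+\Xi$. ■

The map $E\mapsto E'$ is $O(1)$-Lipschitz in the summed norm, so rounding errors grow by at most a constant factor per layer.

## 5. Application: Filtering

We now lower the rank of the blocks one unit at a time. An *$r$-stream of precision $\delta$* cuts time into consecutive blocks with two properties:

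- The normalized matrix of each block has all its $(r+1)\times(r+1)$ minors at most $\delta$ in absolute value.
- At the last step of each block, the stream emits that matrix up to distance $\delta$.

The rounded matrices $A_{o^t}$ form a $k$-stream. Put $c=W^{-1/2}$. A *run* is a sequence of consecutive blocks of a stream. It is *narrow* if its product has $\kappa_r\ge1-2c$, and *wide* if its product has $\kappa_r\le1-c/2$. The two notions overlap, which leaves room for numerical error.

**Theorem 8** *For each constant $a$ there is a constant $a'$ with the following property. Given a run of an $r$-stream of precision $T^{-a'}$, one monomial product and $O(\log\Lambda)$ layers of $O(1)$ registers produce a matrix $\hat B$ at the end of the run. If the run is narrow and has product $B$, then $d(\hat B,B)\le T^{-a}$. When $k=r=2$, constant depth gives $d(\hat B,B)=O(c^3)$.*

**Proof** Call an error *negligible* if it can be made smaller than any fixed power of $1/T$ by increasing $a'$ and the number of bits. Let $B_1,\dots,B_n$ be the normalized blocks of a narrow run. We may assume $n\ge2$.

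The $(r+1)$st singular value of each block is $O(T^{-a'/(r+1)})$, while its entries are at least $T^{-2}$. Truncating singular value decompositions thus gives positive matrices of rank at most $r$ at negligible distance. We replace the blocks by these matrices. Their subproducts are $2T^2$-flat, and the full product has $\kappa_r\ge1-3c$. So Theorem 6 applies with $\eta=3k^2c$.

*Reduction to $r\times r$ matrices.* Choose $K_v$ by (4) and put $L_v=B_v[:,K_v]$. By (5), $L_v=\beta_{v-1}Z^{-1}Y_v$ has rank $r$. Hence $B_v=L_vR_v$ has the unique solution $R_v=Y_v^{-1}\alpha_v$. With $C_v=R_vL_{v+1}$,

$$B=L_1C_1\cdots C_{n-2}R_{n-1}B_n,\qquad C_v=Y_v^{-1}Y_{v+1}=M_v^{-1}(I+E_v)M_{v+1}.$$

Here $I+E_v=U_v^{-1}U_{v+1}$, so $\sum_v\|E_v\|=O(\eta)$. The stack computes $C_v$ from a buffer when $B_{v+2}$ arrives.

*Removing the monomial part.* Let $P_v$ keep the entries of $C_v$ along the permutation with the largest absolute product, and set the other entries to zero. Then $P_v=M_v^{-1}(I+\operatorname{diag}E_v)M_{v+1}$. The running product is

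$$\bar P_v=P_1\cdots P_v=M_1^{-1}\Delta_vM_{v+1},\qquad\Delta_v=\prod_{u\le v}(I+\operatorname{diag}E_u)=I+O(\eta).$$

The stack forms $I+\tilde E_v=\bar P_{v-1}C_v\bar P_v^{-1}$. These matrices satisfy

$$C_1\cdots C_{n-2}=\Big[\prod_v(I+\tilde E_v)\Big]\bar P_{n-2},\qquad M_1\tilde E_vM_1^{-1}=\Delta_{v-1}(E_v-\operatorname{diag}E_v)\Delta_v^{-1}.$$

So Theorem 7 applies in the norm $\|M_1(\cdot)M_1^{-1}\|$. Substituting its output for the bracket gives the estimate

$$\hat B=\beta_0Z^{-1}(I+\Xi)\alpha_n,\qquad\|\Xi\|\le(O(c))^{2^j}.\tag{6}$$

*Accuracy.* Since $Z$ is bounded and all factors are nonnegative, flatness gives

$$\|\alpha_u\|\,\|B_{u+1}\cdots B_v\|\,\|\beta_v\|=O(T^2)\qquad(u<v).\tag{7}$$

In particular $\|\beta_0\|\|\alpha_n\|=O(T^2)\|B\|$. Comparing (6) with (5), we see that $j=\log_2\Lambda+O(1)$ layers give the accuracy $T^{-a}$.

*Rounding.* By (7) and Theorem 6(a), the $r$th singular values of $L_v$ and $B_{v+1}[K_v,:]$ are at least $T^{-O(1)}$. By flatness, the nonzero entries of $M_v$ and $M_{v+1}$ are within a factor $T^{O(1)}$ of one another. These exponents do not depend on $a'$.

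Negligible errors therefore leave $K_v$ a maximizer of (4) up to a factor of two. They do not change the permutation of $P_v$, which wins by a large factor. Every inverted matrix has condition number $T^{O(1)}$. The entries of $\bar P_v$ are stored as logarithms, and their common scale is irrelevant. Thus the total numerical error is negligible.

*Two components.* For $k=r=2$ take $j=2$. Now $\alpha$ and $\beta$ are monomial, and (6) gives $\alpha\hat B\beta=Z+O(c^4)$. Rescale the first row of $\alpha$ and the first column of $\beta$ by reciprocal factors, so that $Z(1,2)=\eta$. Condition (3) still holds, and $\hat B$ does not depend on $\alpha,\beta$. The corresponding entry of $\hat B$ therefore has relative error $O(c^3)$. The same argument applies to $Z(2,1)$, and the diagonal entries of $Z$ are one. ■

**Lowering the rank.** The stack does not know in advance which runs are narrow. It tries all scales at once.

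**Theorem 9** *For each constant $a$ there is a constant $a'$ such that an $r$-stream of precision $T^{-a'}$ can be turned into an $(r-1)$-stream of precision $T^{-a}$. This takes $O(\log\Lambda)$ layers of $O(\sqrt W\log T)$ registers, and one permutation layer if $r\ge5$. The product $\mathrm{Rem}_r$ of the input blocks received since the last output is available at all times, to the same precision.*

**Proof** We may assume $a\ge1$. Number the input blocks, and call the runs $(q2^i,(q+1)2^i]$ *dyadic*. For each scale $i$, run a copy of Theorem 8 with accuracy $T^{-a-2}$, restarted at each dyadic run $R$. This yields an estimate $\hat B_R$, which may be meaningless when $R$ is not narrow. The matrices $P_v$ depend only on neighboring blocks, so all copies share one permutation layer.

Say that a dyadic run with halves $R',R''$ *passes* if $\hat B_{R'}\hat B_{R''}$ is positive and has $\kappa_r\ge1-c$. Call $R$ *clean* if every dyadic subrun of length at least two, including $R$ itself, passes. A sum with resets detects this.

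By induction, clean runs have accurate estimates. Single blocks are accurate. A longer clean run has accurate halves and passes, so it is narrow and Theorem 8 applies.

Call $R$ *critical* if its halves are clean but it does not pass. Critical runs are wide. They are also pairwise disjoint, and every dyadic run that is not clean contains one. Cut the stream at the right end of each critical run. Each resulting *segment* then contains a wide run.

We next compute the products of segments. When block $v$ arrives, let $u$ be the last cut before $v$, or $0$ if there is none. The interval $(u,v-1]$ contains no critical run, so its $O(\log T)$ maximal dyadic subruns are clean. Each of them is the first or the last dyadic run of its scale in that interval. At each scale it therefore suffices to buffer the last two estimates, and to hold the estimate of the first run after the previous cut. Multiplying the appropriate estimates, followed by block $v$, gives the product over $(u,v]$. All this adds constant depth.

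Finally, group the segments $N=O(c^{-1}\log T)$ at a time. By Theorem 5, the $r\times r$ minors of each group are at most $T^{-a}$. Each group, and also $\mathrm{Rem}_r$, is a product of $O(N\log T)$ accurate estimates, so its error is at most $T^{-a}$. ■

**Algorithm 1** Filtering

**Input:** the $k$-stream $A_{o^1},A_{o^2},\dots$

1. For $r=k,k-1,\dots,2$, turn the $r$-stream into an $(r-1)$-stream, keeping $\mathrm{Rem}_r$.
2. Hold the latest block $B$ of the $1$-stream, or $B=I$ if there is none.
3. Output $\hat\pi^t\propto\pi^0B\,\mathrm{Rem}_2\cdots\mathrm{Rem}_k$.

**Theorem 10** *Let $\log_2^4T\le W\le T$. Every $T$-regular model is tracked at size $W$:*

*(i) in depth $O(\Lambda)$;*

*(ii) in depth $O(\log\Lambda)$, given $\max(k-4,0)$ permutation layers;*

*(iii) in depth $O(\log\Lambda)$, for any $k$, if all $2\times2$ minors of every $A_o$ are nonnegative;*

*(iv) in depth $O(1)$ if $k=2$.*

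**Proof** For (i), group $\lceil\sqrt W\rceil$ matrices at a time, repeat this $O(\Lambda)$ times, and multiply the remainders.

For (ii), use Algorithm 1, choosing the precisions backwards so that the $1$-stream has precision $T^{-6}$. A block of that stream has $2\times2$ minors at most $T^{-6}$ and entries at least $T^{-2}$. Its rows are thus proportional up to factors $1+O(T^{-2})$. Replacing the belief before this block by $\pi^0$ changes (2) by $O(T^{-2})$, and so do the errors in the remaining factors. Each layer has $O(\sqrt W\log T)\le W$ registers.

For (iii), order the tracks so that $i_1<\dots<i_r$. By Cauchy–Binet, $\alpha_v$ is at negligible distance from a matrix with nonnegative $2\times2$ minors. Since $y_v(q_a)=\mathbf e_a+O(\eta)$, this forces $q_1<\dots<q_r$. Every $M_v$ in a narrow run is then diagonal, and no permutations need to be multiplied.

For (iv), use the constant-depth version of Theorem 8. Its error $O(c^3)$ is small enough for the test in Theorem 9. The output involves $O(c^{-1}\log^2T)$ estimates, so its error is $O(c^2\log^2T)=o(1)$. ■

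Part (iii) covers sampled birth and death processes, whose transition matrices are totally positive (Karlin & McGregor, 1959).

**Arbitrary models.** Given any model with $k$ components, replace $A_o$ by $SA_oS$, where $S$ resamples the component uniformly with probability $T^{-2}$. The new model is $k^2T^4$-regular. Over $T$ steps, the two joint laws of components and observations differ by at most $2/T$ in total variation, so their filters differ by $O(1/T)$ in expectation. Parts (i), (ii) and (iv) therefore hold for every model when $W\ge\log_2^4(k^2T^4)$, with the error averaged over the model's own observations.

## 6. Related work

Fukumizu et al. (2013) implement the conditioning step in the RKHS directly, at the cost of a matrix inversion per observation. Hassan et al. (2021) parallelize (2) in time by scanning dense matrix products, and Shaj et al. (2026) build a parallel Kalman recursion into a sequence layer. These methods use richer updates than (1). Part (i) of Theorem 10 is the usual blocked scan.

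For finite automata, Liu et al. (2023) used the theorem of Krohn and Rhodes (1965) to simulate solvable automata by shallow transformers. Merrill et al. (2024) showed that constant-depth state space models cannot multiply permutations of five objects unless $\mathsf{TC}^0=\mathsf{NC}^1$. Shakerinava et al. (2026) characterized the groups that diagonal models of a given depth track at finite precision, in terms of subnormal series with abelian factors. The role of the number five is therefore known. Theorem 13 gives it a quantitative form that holds on average. Beliefs vary continuously, however, and these results yield neither Theorem 10 nor the middle regime.

Heo et al. (2026) relate depth to towers of Lie algebra extensions and show that approximation error falls rapidly with depth. This is close in spirit to Theorem 7, for which we claim no novelty. Zubić et al. (2026) prove communication lower bounds for multilayer models on function composition over growing domains.

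Several ideas in our proofs have earlier sources. Theorem 5 is a higher-order relative of the contraction theorem of Birkhoff (1957), and uses the link between determinants and noncolliding paths (Karlin & McGregor, 1959). The induction on rank resembles the factorization forests of Simon (1990). The iterated commutators below recall Barrington (1989). The mixing of interleaved products is due to Gowers and Viola (2019), with a short representation-theoretic proof by Derksen and Viola (2023).

## 7. Two Hard Systems

Both lower bounds use one property of stacks. Put $H=W^3$, $N=10H$, $h=2D$ and $n=N^h$. Place the letters of an observation word of length $n$ at the leaves of a complete $N$-ary tree.

A *summary scheme* gives each node $v$ of height $j\ge1$ a message $m_v=\sum_uf_u$, summed over its children $u$. The integer vector $f_u$ depends only on the subword under $u$ and on the messages of all nodes of height less than $j$. All sums over subsets of the children lie in a fixed set of at most $2^H$ vectors. The *transcript* is the list of all messages.

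**Theorem 11** *Fix a stack of size $W$ and depth $D\le\log_2T$, and an observation prefix. There is a summary scheme with the following property. If two words have the same transcript, and each is placed after the prefix and followed by the same continuation, with total length at most $T$, then the final outputs differ by at most $T^{-2}$.*

**Proof** Unroll Definition 2, using $T\le2^W$ and the fact that the gates commute with $\mathcal T_\ell$. States are bounded by $2^{O(W)}$. Changing a layer's initial value, gates and inputs by at most $e$ changes its states by at most $2^{O(W)}e$. For the whole stack the factor is $2^{O(DW)}$. We round to a grid of mesh $\zeta=2^{-CD^2W}$, with $C$ a large constant.

Suppose that the messages of height at most $2\ell-2$ determine the layers below $\ell$, to within $e_{\ell-1}$, at the boundaries of all nodes of height $2\ell-2$. For $\ell=1$ this is vacuous. Restarting those layers at each boundary gives approximate gates and inputs for layer $\ell$. Inside such a node, they depend only on its subword and on the messages so far.

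For a node $u$ of height $2\ell-2$, take the product of its approximate gates and replace diagonal entries of modulus below $\zeta$ by $\zeta$. Let $f_u$ be the rounded coordinatewise logarithm. The messages of height $2\ell-1$ then determine the gate products of their nodes to within $O(N\zeta)$.

A node $u$ of height $2\ell-1$ acts on layer $\ell$ by an affine map. Let $f_u$ be the constant term of this map, multiplied by the now known linear parts of its later siblings, and rounded. The messages of height $2\ell$ then determine the affine maps of their nodes approximately. Composing them gives layer $\ell$ at the boundaries of these nodes, with error

$$e_\ell\le2^{O(DW)}(e_{\ell-1}+\zeta).$$

For large $C$, the error $e_D$ remains below $T^{-2}/2$ after any continuation and the output map. Each sum takes $O(D^2W^2)\le H$ bits. ■

**Accumulating weak evidence.** In the first system, two components switch slowly between each other, and the filter must weigh this pair against a third component. A shallow stack makes a tiny error in the likelihood of the pair, and the errors can be made to add up.

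**Theorem 12** *Let $k\ge3$. There is a constant $C$ such that, if $W^{CD4^D}\le T$, then some $T$-regular model is tracked by no stack of depth $D$ and size $W$. Hence $D_k=\Omega(\log\Lambda)$.*

**Proof** Let

$$e_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad e_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad e_3=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The commutator of any two of these matrices is $\pm2$ times the third. For a large constant $C_1$, put $\theta=(C_1N)^{-h}$ and $\rho=n\theta=C_1^{-h}$. Take four letters with the positive matrices $G_0=I+2\theta e_2$ and $G_i=G_0+\theta e_i$. Every word $w$ of length at most $n$ has product $G_w=I+O(\rho)$.

Put $\sigma_0=\theta$ and $\sigma_{j+1}=2\sigma_j^2$. Then $n/\sigma_h=W^{O(D4^D)}$, so we may assume $n/\sigma_h\le T^{1/4}$.

*Step 1: two words with the same transcript.* Fix any summary scheme. Label the root $2$. If a node has label $i$, give its odd children one of the other two labels and its even children the remaining one.

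By induction on the height $j$, we give each node a default word $w$ and an alternative $w'$ with two properties. First, all selections between defaults and alternatives at height $j$ produce the same messages of height at most $j$. Second, at a node labeled $i$,

$$\|G_{w'}-G_w\mp\sigma_je_i\|\le\sigma_j\delta_j\tag{8}$$

for one choice of sign. At a leaf take the letters $0$ and $i$, with $\delta_0=0$.

Consider a node of height $j+1$. For a set $S$ of its children, use the alternatives on $S$ and the defaults elsewhere. Let $m(S)$ and $G(S)$ be the resulting message and product. The lower messages are fixed, so $m(S)-m(\emptyset)$ is additive in $S$.

Call two distinct sets *twins* if they have the same $m(S)$, and the same $G(S)$ after rounding to mesh $\sigma_j^3$. These data take at most $2^{2H}$ values. Any $2H+1$ children therefore contain a pair of twins among their subsets. It follows that:

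- All but at most $2H$ odd children are the *first* point of difference of some twins consisting of odd children.
- All but at most $2H$ even children are the *last* point of difference of some twins consisting of even children.

Since $N/2>4H$, there are adjacent children $2p-1$ and $2p$ with these two properties.

Delete from the odd twins their common part before $2p-1$. This gives sets $S_0,S_1$ with $2p-1\in S_1$. Delete from the even twins their common part after $2p$. This gives $S_0',S_1'$ with $2p\in S'_1$. By additivity, $m(S_0\cup S_0')=m(S_1\cup S_1')$. We take these two selections as the node's default and alternative.

For $a,b\in\{0,1\}$ we can write $G(S_a\cup S'_b)=U_bX_aY_bV_a$, where $X_a$ and $Y_b$ are the products of children $2p-1$ and $2p$. Canceling common factors, which are all $I+O(\rho)$, the twin relations become

$$X_1Y_0V_1=X_0Y_0V_0+O(\sigma_j^3),\qquad U_1X_0Y_1=U_0X_0Y_0+O(\sigma_j^3).$$

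Write $X_1=X_0(I+x)$ and $Y_1=(I+y)Y_0$. Then

$$\begin{aligned}U_1X_1Y_1V_1&=U_0X_0\,(I+y)^{-1}(I+x)(I+y)(I+x)^{-1}\,Y_0V_0+O(\sigma_j^3)\\&=U_0X_0\,(I+xy-yx)\,Y_0V_0+O(\sigma_j^3).\end{aligned}$$

This proves (8) at height $j+1$, with $\delta_{j+1}=O(\delta_j+\rho)$. For large $C_1$, every $\delta_j$ is at most $1/10$.

Let $f(w)=\frac12\mathbf 1^\top G_w\mathbf 1$, which lies in $[1,1.1]$. Since $\frac12\mathbf 1^\top e_2\mathbf 1=1$, the two words at the root can be named $w^-,w^+$ so that

$$\sigma_h/2\le\ln\big(f(w^+)/f(w^-)\big)\le2\sigma_h.\tag{9}$$

*Step 2: adding up the errors.* Use the block diagonal matrices $A_i=\operatorname{diag}(G_i,I_{k-2})$. Add two closing letters with matrices $\operatorname{diag}(\frac12\mathbf 1\mathbf 1^\top,\lambda I_{k-2})$, for $\lambda\in\{1,2\}$. Let $\pi^0$ give mass $1/4$ to each of the first two components and spread the rest evenly.

An *episode* is a word $w$ of length $n$ followed by a closing letter. It multiplies the odds $\omega$ of the first two components against the rest by $f(w)/\lambda$.

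Build a low and a high sequence together. At each episode, apply Theorem 11 to the current low prefix, and Step 1 to the resulting scheme. Append $w^-$ to the low sequence and $w^+$ to the high one. Close both with the letter that keeps the low odds in $[1,2)$.

By (9), the ratio of high to low odds first exceeds $10$ after $O(1/\sigma_h)$ episodes. Stop there. The total length is $O(T^{1/4})$, and the two beliefs are at $\ell_1$ distance at least $2(1/3-1/11)>0.48$.

Now compare the sequence that is low for $p$ episodes and high afterwards with the one that is low for $p-1$ episodes and high afterwards. By Theorem 11, their final outputs differ by at most $T^{-2}$. Summing over $p$, the outputs on the low and high sequences differ by at most $1/T$. They cannot both be within $\varepsilon\le1/5$ of the truth.

It remains to make the model regular. Replace all zero entries by $2/T$. Along both sequences, every coordinate of the unperturbed belief stays above a positive constant. Each step therefore changes the unnormalized belief by entrywise factors $1+O(1/T)$. The total change is $o(1)$, so the same two sequences defeat the stack. ■

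**Identity management.** In the second system, each observation is a uniformly random element of the alternating group $A_5$, and it permutes the first five components. With probability $k/T$ per step, the component is instead resampled uniformly. This model is $T$-regular. Start it at component $1$. Up to time $\sqrt T$, the Bayes filter gives the true component probability $1-o(1)$.

**Theorem 13** *Let $k\ge5$ and $n=N^{2D}\le\sqrt T$. At time $n$, any stack of depth $D$ and size $W$ gives the true component expected probability at most $1/5+o(1)$. Hence $D_k=\Omega(\Lambda)$.*

**Proof** Apply Theorem 11 with the empty prefix. At each node, reveal the sum over the odd children and the sum over the even children separately. Let $\mathcal F_j$ be all that is revealed up to height $j$. By induction, the subwords of height $j$ are independent given $\mathcal F_j$, since given $\mathcal F_{j-1}$ each new sum depends only on its own node's subword.

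Let $\epsilon_j$ be the largest expected total variation distance between the uniform law and the law, given $\mathcal F_j$, of the product of a node of height $j$. Then $\epsilon_0=0$.

Condition on $\mathcal F_{j-1}$ and fix a node of height $j$. Couple the product of each child, independently, with an exactly uniform element $g_u$. On average, some coupling fails with probability at most $N\epsilon_{j-1}$. Fix values for the two revealed sums. Their conditional probabilities are functions $p(g_1,g_3,\dots)$ and $q(g_2,g_4,\dots)$ with values in $[0,1]$.

Let $\varrho$ be a nontrivial irreducible unitary representation of $A_5$. Its dimension $d$ is at least $3$. We have

$$\mathbb E\big[pq\,\varrho(g_1\cdots g_N)_{i_0i_N}\big]=\sum_{i_1,\dots,i_{N-1}}\mathbb E\Big[p\prod_{u\text{ odd}}\varrho(g_u)_{i_{u-1}i_u}\Big]\,\mathbb E\Big[q\prod_{u\text{ even}}\varrho(g_u)_{i_{u-1}i_u}\Big].$$

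By Schur orthogonality, distinct index sequences give orthogonal products on the odd side, each of squared norm $d^{-N/2}$. The same holds on the even side. The Cauchy–Schwarz and Bessel inequalities bound the whole sum by $d^{-N/2}\le3^{-N/2}$.

Fourier inversion, summed over the at most $4^H$ pairs of revealed values, gives

$$\epsilon_j\le N\epsilon_{j-1}+O(4^H3^{-N/2})\le N\epsilon_{j-1}+O(1/T).$$

Thus $\epsilon_h=O(n/T)=o(1)$. Resampling occurs with probability $o(1)$. Given $\mathcal F_h$, the true component is therefore nearly uniform on five values, while the output is determined to within $T^{-2}$. ■

## 8. Conclusion

We have determined, up to constant factors, how many additive updates are needed to reproduce the Bayes filter at every size from $\log^4T$ to $T$. Two things force depth. Tracking permutations costs $\Theta(\Lambda)$ stages, and accumulating weak evidence costs $\Theta(\log\Lambda)$. Theorem 10 shows that nothing else in filtering costs more than the latter.

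The results have limits. They concern what a stack can represent, and say nothing about learning its feature maps. The constants depend on $k$, and the upper bounds use the forget gates that (1) lacks. Finally, Theorem 12 uses adversarial observations. Whether constant depth suffices for three or four components when the observations come from the model remains open.

## References

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85.

Derksen, H., & Viola, E. (2023). Quasirandom groups enjoy interleaved mixing. *Discrete Analysis*.

Fer, F. (1958). Résolution de l'équation matricielle dU/dt = pU par produit infini d'exponentielles matricielles. *Bulletin de la Classe des Sciences, Académie Royale de Belgique*, 44.

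Fukumizu, K., Song, L., & Gretton, A. (2013). Kernel Bayes' rule: Bayesian inference with positive definite kernels. *JMLR*, 14.

Gowers, W. T., & Viola, E. (2019). Interleaved group products. *SIAM Journal on Computing*, 48.

Gu, A., & Dao, T. (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

Hassan, S., Särkkä, S., & García-Fernández, Á. F. (2021). Temporal parallelization of inference in hidden Markov models. *IEEE Transactions on Signal Processing*, 69.

Heo, G., Ngotiaoco, T., Irie, K., Gershman, S. J., & Sabatini, B. L. (2026). Why depth matters in parallelizable sequence models: A Lie algebraic view. arXiv:2603.05573.

Karlin, S., & McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics*, 9.

Krohn, K., & Rhodes, J. (1965). Algebraic theory of machines I. *Transactions of the AMS*, 116.

Liu, B., Ash, J. T., Goel, S., Krishnamurthy, A., & Zhang, C. (2023). Transformers learn shortcuts to automata. In *ICLR*.

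Merrill, W., Petty, J., & Sabharwal, A. (2024). The illusion of state in state-space models. In *ICML*.

Shaj, V., Barker, C., Scannell, A., Szecsenyi, A., Crowley, E. J., & Storkey, A. (2026). Kalman linear attention: Parallel Bayesian filtering for efficient language modelling and state tracking. arXiv:2602.10743.

Shakerinava, M., Khavari, B., Ravanbakhsh, S., & Chandar, S. (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.

Simon, I. (1990). Factorization forests of finite height. *Theoretical Computer Science*, 72.

Song, L., Huang, J., Smola, A., & Fukumizu, K. (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*.

Zubić, N., Li, Q., Wang, Y., & Scaramuzza, D. (2026). On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501.
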